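\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Point Convergence and Sharp Rates of Primal-dual Accelerated Mirror Descent for Constrained Bilinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal-dual accelerated mirror-descent dynamics of Li, Zeng and Pavel for constrained bilinear saddle-point problems with merely convex costs. Its full duality gap decays as $\mathcal O(1/t^2)$. With Euclidean projections, the trajectory converges to a saddle point, and on polyhedral sets the gap relative to a saddle point is $o(1/t^2)$ above the critical parameter. We prove that both properties fail for general mirror maps. One derivative feedback with an arbitrarily small gain restores them on all closed convex sets, and makes the full gap $o(1/t^2)$. Two distributed algorithms inherit these rates.
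\end{abstract}

\section{INTRODUCTION}

Constrained bilinear saddle-point problems (BSPPs) describe two players who choose their actions from convex sets and interact through a bilinear term. They include Lagrangian forms of convex programs, consensus optimization and zero-sum games between networks. In these applications the costs are often not strictly convex, and the multipliers are seldom unique. An algorithm should therefore settle at a single solution, with a rate in a measure that certifies optimality.

Accelerated dynamics have been studied extensively in Euclidean space. The continuous-time version of Nesterov's method has a rate of $\mathcal O(1/t^2)$ \cite{su}, which improves to $o(1/t^2)$ above the critical damping \cite{may}. Point convergence in the critical regime was settled in \cite{jang,bfn}. For affine constraints, primal-dual versions were analyzed in \cite{bot,hhxf}, and nonlinear inequalities were treated by an augmented Lagrangian in \cite{he}. For BSPPs, the strongest result known to us is due to He and Fang \cite[Th.~3.3]{hefang}. They proved point convergence for merely convex costs, and a rate of $o(1/t^2)$ for the gap relative to a saddle point. However, their analysis has neither set constraints nor mirror maps, and the improved rate requires parameters in the interior of the admissible range.

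Mirror maps are the standard device for set constraints. An accelerated mirror-descent dynamics was introduced in \cite{krichene}, and extended to affine constraints in \cite{zhao}. In \cite{li}, Li, Zeng and Pavel designed a version for constrained BSPPs. For strictly convex costs and a unique saddle point $(x^\star,y^\star)$, they showed that $L(x,y^\star)-L(x^\star,y)=\mathcal O(1/t^2)$ and that the trajectory converges \cite[Th.~2]{li}. Without strict convexity, this gap may carry no information, since it vanishes identically for $L(x,y)=xy$. Moreover, their dynamics lies on the boundary of the parameter range of \cite{hefang}, where the trajectory can keep rotating.

This paper analyzes the dynamics of \cite{li} together with a variant that has one more feedback term, with gain $\kappa\ge0$. The original dynamics is the case $\kappa=0$, and $r\ge2$ is its averaging parameter. The contributions are the following.
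\begin{enumerate}[a)]
\item For $\kappa=0$ and merely convex costs, the full duality gap is $\mathcal O(1/t^2)$. For quadratic generating functions, the trajectory converges on arbitrary closed convex sets. If in addition $r>2$ and an error bound holds, as it does on all polyhedra, then the rate of \cite{li} improves to $o(1/t^2)$. This case is not covered by \cite{hefang} even without constraints.
\item For every $\kappa>0$, point convergence holds for all mirror maps and constraint sets allowed in \cite{li}. If $r>2$, the full duality gap is $o(1/t^2)$, with no error bound.
\item The feedback is necessary for b). When $\kappa=0$, we construct a mirror map with a nonconvergent trajectory. We also construct an instance satisfying all assumptions of \cite{li}, with strongly convex quadratic costs, whose gap is not $o(1/t^2)$.
\end{enumerate}

Section II collects the tools, and Section III states the problem and the algorithm. Section IV contains the main results, which are applied to networks in Section V. Section VI concludes, and the longer proofs are in the Appendix.

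\section{Preliminary Background}

We write $P_Z$ and $\mathcal N_Z$ for the Euclidean projection onto, and the normal cone of, a closed convex set $Z\subset\R^d$. The Bregman divergence of a differentiable convex function $R$ is $D_R(z,q)=R(z)-R(q)-\ip{\nabla R(q)}{z-q}$. The spaces $L^1$ and $L^2$ are taken over $[0,\infty)$, and $C$ denotes constants that may change from line to line.

Let $h$ be closed and $\mu$-strongly convex with domain $Z$. Its conjugate $h^*$ is differentiable, and $\nabla h^*(w)$ is the maximizer of $\ip{w}{\cdot}-h$ over $Z$. The map $\nabla h^*$ is monotone and $1/\mu$-Lipschitz. For $q\in Z$ and $p=\nabla h^*(w)$, the Fenchel coupling satisfies
\begin{equation}\label{fenchel}
\Phi(q,w):=h(q)+h^*(w)-\ip wq=h(q)-h(p)-\ip w{q-p}\ge\tfrac\mu2\|q-p\|^2 .
\end{equation}

For a continuous function $\varphi$ on $[0,\infty)$, define $A_0\varphi=\varphi(0)$ and
\[
A_b\varphi(s)=b\int_0^1\lambda^{b-1}\varphi(\lambda s)\,{\rm d}\lambda,\qquad b>0.
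\]
For $b>0$, $A_b\varphi$ is the only solution of $z'=\frac bs(\varphi-z)$ that is bounded near $0$. It stays in the closed convex hull of the values of $\varphi$, and it tends to the limit of $\varphi$ if that limit exists. If $b\ge1$ and $\varphi\in L^1$, then $A_b\varphi=\mathcal O(1/s)$.

Three classical results will be used.
\begin{lemma}\label{lem:tools}
\begin{enumerate}[(i)]
\item (Error bound \cite{robinson,luo}.) Let $Z$ be a polyhedron, let $T$ be affine, and let $K=\{q\in Z:-T(q)\in\mathcal N_Z(q)\}$ be nonempty. There is $C$ such that $\dist(z,K)\le C\|z-P_Z(z-T(z))\|$ for all $z\in Z$ at which the right-hand side is small enough.
\item (Extension \cite{whitney,glaeser}.) Let $B\subset\R^d$, $\gamma:B\to\R$ and $g:B\to\R^d$. Suppose that, for all $w,\bar w\in B$,
\begin{equation}\label{whit}
\|g(\bar w)-g(w)\|\le\delta\|\bar w-w\|,\qquad
|\gamma(\bar w)-\gamma(w)-\ip{g(w)}{\bar w-w}|\le\delta\|\bar w-w\|^2 .
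\end{equation}
Then $\gamma$ extends to a function on $\R^d$ whose gradient equals $g$ on $B$ and is $C_d\delta$-Lipschitz, where $C_d$ depends only on $d$.
\item (Badly approximable numbers \cite[Ch.~II]{schmidt}.) There is $c_0>0$ such that $\max_{j=1,2,3}\dist(2^{j/4}k,\mathbb Z)\ge c_0k^{-1/3}$ for all integers $k\ge1$.
\end{enumerate}
\end{lemma}

\section{PROBLEM SETUP AND ALGORITHM}

\subsection{Problem Formulation}

The problem under study is
\begin{equation}\label{form}
\min_{x\in X}\max_{y\in Y}~L(x,y):=F(x)+x^{\rm T}Hy-G(y).
\end{equation}
Let $\Omega$ be its set of saddle points.
\begin{assumption}\label{ass:convex}
The sets $X$ and $Y$ are closed and convex, and $\Omega\neq\emptyset$. The costs $F$ and $G$ are convex and $C^1$ on open convex sets containing $X$ and $Y$, with gradients that are locally Lipschitz on $X$ and $Y$.
\end{assumption}

Put $z=(x,y)$, $Z=X\times Y\subset\R^d$, $R(z)=F(x)+G(y)$ and $Sz=(Hy,-H^{\rm T}x)$. The matrix $S$ is skew-symmetric, and $q\in\Omega$ if and only if $-\nabla R(q)-Sq\in\mathcal N_Z(q)$. For $z,q\in Z$, define
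\[
\Gamma(z,q)=L(x,q_y)-L(q_x,y)=R(z)-R(q)+\ip{Sq}{z},\qquad
\Gap(z)=\sup_{q\in Z}\frac{\Gamma(z,q)}{1+\|q\|}.
\]
The quantity estimated in \cite{li,hefang} is $\Gamma(z,z^\star)\ge0$ for a fixed $z^\star\in\Omega$. The \emph{full gap} $\Gap(z)\ge0$ dominates it up to a constant, and vanishes exactly on $\Omega$. For bounded $Z$, it is within a constant factor of $\max_{y'}L(x,y')-\min_{x'}L(x',y)$.

One statement below needs a regularity condition. Let $\varrho(z)=\|z-P_Z(z-\nabla R(z)-Sz)\|$. For $z^\star\in\Omega$, let
\[
K=\{q\in Z:-\nabla R(z^\star)-Sq\in\mathcal N_Z(q)\}
\]
be the set of saddle points of (\ref{form}) after $F$ and $G$ are linearized at $z^\star$.
\begin{assumption}\label{ass:eb}
For each $z^\star\in\Omega$, $\nabla R$ is Lipschitz on a ball around $z^\star$, and $\dist(z,K)\le C(\varrho(z)+\|\nabla R(z)-\nabla R(z^\star)\|)$ for all $z\in Z$ near $z^\star$.
\end{assumption}

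\begin{remark}
By Lemma \ref{lem:tools}(i), the inequality holds for \emph{all} convex costs when $X$ and $Y$ are polyhedra, such as boxes, simplices and whole spaces. It also holds on arbitrary sets if $R$ is strongly convex near $z^\star$, because $z^\star\in K$.
\end{remark}

\subsection{Accelerated Algorithm Design}

Let $\psi$ and $\phi$ be generating functions, and put $h(z)=\psi(x)+\phi(y)$.
\begin{assumption}\label{ass:gen}
The functions $\psi$ and $\phi$ are $\mu$-strongly convex with domains $X$ and $Y$. On $Z$, $h$ is the restriction of a $C^1$ function whose gradient, denoted by $\nabla h$, is locally Lipschitz on $Z$.
\end{assumption}
We call $h$ \emph{quadratic} if $\nabla h(z)=Mz+b$ with $M$ symmetric and positive definite. The choice $M=I$, $b=0$ gives $\nabla h^*=P_Z$.

For $r\ge2$, $\kappa\ge0$ and $w=(u,v)$, consider
\begin{equation}\label{alg}
\begin{aligned}
\dot z&=\frac rt\big[\nabla h^*(w)-z\big],\\
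\dot w&=\frac tr\Big[-\nabla R(z)-S\big(z+\tfrac tr\dot z\big)+\nabla h\big(z+\tfrac tr\dot z\big)-w\Big]-\kappa\dot z,
\end{aligned}
\end{equation}
where $w(0)$ is arbitrary and $z(0)=\nabla h^*(w(0))$. Solutions are continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$.

\begin{remark}
For $\kappa=0$, (\ref{alg}) is the algorithm of \cite{li}, whose assumptions imply Assumptions \ref{ass:convex} and \ref{ass:gen}. The term $-\kappa\dot z$ is a time-varying version of the feedback in the second-order mirror descent of Gao and Pavel \cite{gao}. If $Z=\R^d$ and $h=\frac12\|\cdot\|^2$, then (\ref{alg}) becomes
\[
\ddot z+\tfrac\alpha t\dot z+\nabla R(z)+S(z+\theta t\dot z)=0,\qquad \alpha=1+r(1+\kappa),\quad\theta=1/r .
\]
This is the system in \cite{hefang}, and the $o(1/t^2)$ result there corresponds to $r>2$ and $\kappa>0$.
\end{remark}

\section{MAIN RESULTS}

This section treats well-posedness, then convergence, and finally sharpness. All proofs use the time $s=t^2/(2r)$, and a prime denotes ${\rm d}/{\rm d}s$. Set
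\[
a=r/2\ge1,\qquad p=\nabla h^*(w),\qquad n=w-\nabla h(p),\qquad m=w+\kappa z .
\]
The optimality condition for $p$ gives $n\in\mathcal N_Z(p)$, and (\ref{alg}) takes the form
\begin{equation}\label{sys}
z'=\frac as(p-z),\qquad m'=-\nabla R(z)-Sp-n .
\end{equation}
In particular, $z=A_ap\in Z$. For any $q\in Z$, define
\[
W_q=\Phi(q,w)+\frac\kappa2\|z-q\|^2,\qquad V_q=\frac sa\Gamma(z,q)+W_q .
\]
The function $V_q$ adapts the Lyapunov functions of \cite{krichene,li}.

\begin{lemma}\label{lem:energy}
Under Assumptions \ref{ass:convex} and \ref{ass:gen}, every solution satisfies, for all $q\in Z$,
\begin{equation}\label{energy}
V_q'=-\Big(1-\frac1a\Big)\Gamma(z,q)-D_R(q,z)-\ip n{p-q}-\frac{\kappa a}s\|p-z\|^2 .
\end{equation}
The last three terms are nonpositive. If $q\in\Omega$, then $V_q$ is nonnegative and nonincreasing, and all four terms are integrable.
\end{lemma}
\emph{Proof:}
From (\ref{sys}),
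\begin{align*}
W_q'&=\ip{w'}{p-q}+\kappa\ip{z'}{z-q}=-\ip{\nabla R(z)+Sp+n}{p-q}-\tfrac{\kappa a}s\|p-z\|^2,\\
\tfrac sa\Gamma(z,q)'&=\ip{\nabla R(z)+Sq}{p-z}.
\end{align*}
By skew-symmetry, the terms containing $\nabla R$ or $S$ add up to $\ip{\nabla R(z)}{q-z}-\ip{Sq}z=-\Gamma(z,q)-D_R(q,z)$. This proves (\ref{energy}). The remaining claims follow from $n\in\mathcal N_Z(p)$, and from $\Gamma(z,q)\ge0$ for $q\in\Omega$.
$\hfill\square$

\begin{theorem}\label{the:exist}
Under Assumptions \ref{ass:convex} and \ref{ass:gen}, (\ref{alg}) has exactly one solution on $[0,\infty)$, and it is bounded.
\end{theorem}
\emph{Proof:}
Local existence and uniqueness are shown in the Appendix. On the maximal interval, Lemma \ref{lem:energy} and (\ref{fenchel}) bound $p$, and hence $z=A_ap$. Moreover,
\begin{equation}\label{leak}
m'+m=\kappa z-\nabla R(z)-Sp+\nabla h(p).
\end{equation}
The right-hand side is bounded, and so are $m$ and $w$. The solution is therefore global.
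$\hfill\square$

Point convergence will come from subtracting the energies of two saddle points, an idea from \cite{jang,bfn} that is also used in \cite{hefang}. Without constraints, the gap terms cancel. With constraints they need not, and the next lemma controls their difference. For $q\in\Omega$, let $\ell_q(z)=\ip{\nabla R(q)+Sq}{z-q}$, which is nonnegative on $Z$.

\begin{lemma}\label{lem:diff}
Let Assumptions \ref{ass:convex} and \ref{ass:gen} hold, and let $q,q_1,q_2\in\Omega$. Then $\ell_q(p)\in L^1$. The function $s[\Gamma(z,q_1)-\Gamma(z,q_2)]$ has a finite limit, which is $0$ if $a>1$. Both $W_{q_1}-W_{q_2}$ and $\ip m{q_1-q_2}$ have finite limits.
\end{lemma}
\emph{Proof:}
We have $\Gamma(z,q)=D_R(z,q)+\ell_q(z)$. Since $p=z+\frac saz'$, integration by parts and (\ref{energy}) give
\[
\int_0^T\ell_q(p)\,{\rm d}s=\frac Ta\ell_q(z(T))+\Big(1-\frac1a\Big)\int_0^T\ell_q(z)\,{\rm d}s\le V_q(0).
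\]
The two integral terms are nondecreasing and bounded, so $T\ell_q(z(T))$ converges. If $a>1$, then $\ell_q(z)\in L^1$, and the limit is $0$.

The numbers $\Gamma(q_1,q_2)$ and $\Gamma(q_2,q_1)$ are nonnegative and sum to zero, so $D_R(q_1,q_2)=0$. Thus $q_1$ minimizes $D_R(\cdot,q_2)$ over an open set. It follows that $\nabla R(q_1)=\nabla R(q_2)$ and $D_R(\cdot,q_1)=D_R(\cdot,q_2)$. Therefore $\Gamma(z,q_1)-\Gamma(z,q_2)=\ell_{q_1}(z)-\ell_{q_2}(z)$, which gives the second claim. As $V_{q_1}$ and $V_{q_2}$ converge, so does $W_{q_1}-W_{q_2}$, which equals a constant minus $\ip m{q_1-q_2}$.
$\hfill\square$

We now state the main theorem.
\begin{theorem}\label{the:con}
Let Assumptions \ref{ass:convex} and \ref{ass:gen} hold, and let $(z(t),w(t))$ solve (\ref{alg}) with $r\ge2$ and $\kappa\ge0$.
\begin{enumerate}[(i)]
\item $\Gap(z(t))=\mathcal O(1/t^2)$, and every cluster point of $z(t)$ is a saddle point.
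\item If $\kappa>0$, or if $h$ is quadratic, then $z(t)$ converges to a saddle point.
\item If $r>2$ and $\kappa>0$, then $\Gap(z(t))=o(1/t^2)$, $\|\dot z(t)\|=o(1/t)$, and $w(t)$ converges.
\item If $r>2$, $\kappa=0$, $h$ is quadratic and Assumption \ref{ass:eb} holds, then $L(x(t),y^\star)-L(x^\star,y(t))=o(1/t^2)$ for every $(x^\star,y^\star)\in\Omega$.
\end{enumerate}
\end{theorem}
\emph{Proof:}
(i) We use reference points outside $\Omega$, in the spirit of the objective estimate in \cite[Th.~3.1]{he}. By (\ref{energy}), $(s^a\Gamma(z,q))'\le-as^{a-1}W_q'$ for every $q\in Z$. Integrating by parts gives
\[
s\,\Gamma(z,q)\le a\,(A_{a-1}W_q-W_q).
\]
Let $\beta=h^*(w)+\frac\kappa2\|z\|^2$. Then $W_q=\beta-\ip mq+h(q)+\frac\kappa2\|q\|^2$, and the terms that do not depend on $s$ cancel. Hence
\begin{equation}\label{gapbound}
s\Gap(z)\le a\,|A_{a-1}\beta-\beta|+a\,\|A_{a-1}m-m\| .
\end{equation}
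The right-hand side is bounded by Theorem \ref{the:exist}. A cluster point $\bar z$ thus satisfies $\Gamma(\bar z,q)\le0$ for all $q\in Z$, that is, $\bar z\in\Omega$.

(ii) Let $q_1,q_2\in\Omega$ be cluster points of $z$. We show that they coincide.

Suppose first that $\kappa=0$ and $h$ is quadratic, so that $m=Mp+b+n$. By Lemma \ref{lem:energy},
\[
\ip n{q_1-q_2}=\ip n{p-q_2}-\ip n{p-q_1}\in L^1 .
\]
By Lemma \ref{lem:diff}, $\ip{Mp}{q_1-q_2}$ is then the sum of a convergent function and an integrable one. Applying $A_a$ shows that $\ip{Mz}{q_1-q_2}$ converges. Its values at the two cluster points agree, so $\ip{M(q_1-q_2)}{q_1-q_2}=0$.

Suppose now that $\kappa>0$. Then $\|p-z\|^2/s\in L^1$. Take $T_j\to\infty$ with $z(T_j)\to q_1$. By the Cauchy--Schwarz inequality, $\int_{T_j}^{2T_j}\|z'\|\,{\rm d}s=a\int_{T_j}^{2T_j}\|p-z\|\,{\rm d}s/s\to0$. Hence there are $s_j\in[T_j,2T_j]$ along which both $z$ and $p$ tend to $q_1$. Since $w$ is bounded, (\ref{fenchel}) gives $W_{q_1}(s_j)\to0$. Therefore
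\[
\lim_{s\to\infty}(W_{q_1}-W_{q_2})\le-\tfrac\kappa2\|q_1-q_2\|^2 .
\]
Exchanging $q_1$ and $q_2$ and adding the two inequalities yields $q_1=q_2$.

(iii) Let $z^\star=\lim z$. Since $\Gamma(z,z^\star)+\|p-z\|^2/s\in L^1$, we have $s\Gamma(z,z^\star)+\|p-z\|^2\to0$ along some sequence of times tending to infinity. Along this sequence $V_{z^\star}\to0$, so $V_{z^\star}\to0$ by monotonicity. Thus $p\to z^\star$, and $t\dot z=r(p-z)\to0$. The right-hand side of (\ref{leak}) now converges, and so do $m$, $w$ and $\beta$. As $a-1>0$, the right-hand side of (\ref{gapbound}) tends to $0$.

(iv) Here $V_{z^\star}$ need not tend to $0$, because $p$ may rotate forever. In the Appendix, we locate the subspace that carries this rotation, and show that the energy outside it vanishes.
$\hfill\square$

\begin{remark}
Part (i) alone implies \cite[Th.~2]{li}, since $\Omega$ is a singleton there. In parts (i)--(iii), the Lipschitz conditions on $\nabla R$ and $\nabla h$ serve only to guarantee a unique solution.
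\end{remark}

The entropy $\sum_ix_i\log x_i$ on a simplex has an unbounded gradient. It therefore violates Assumption \ref{ass:gen}, as well as the corresponding assumption of \cite{li}. It is covered by the next result.

\begin{corollary}\label{cor:ent}
Let Assumptions \ref{ass:convex} and \ref{ass:gen} hold, except that $\psi$, $\phi$ or both may be the entropy on a simplex. If $\kappa>0$ and $r\ge2$, then $z(t)$ converges to a saddle point. If also $r>2$, then $\Gamma(z(t),z^\star)=o(1/t^2)$ for all $z^\star\in\Omega$.
\end{corollary}
\emph{Proof:}
In an entropic block, $n=(\log\sum_ie^{u_i}-1)(1,\dots,1)$, which is normal to the simplex and Lipschitz in $u$. Hence Lemmas \ref{lem:energy} and \ref{lem:diff} and Theorem \ref{the:exist} remain valid, except that this block of $w$ is only known to be bounded on finite intervals. In this block, $\Phi(q,w)=\sum_iq_i\log(q_i/p_i)$. So $p\to q$ still implies $\Phi(q,w)\to0$.

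Let $\hat z=A_1p=\frac1az+(1-\frac1a)A_1z$. Integrating (\ref{energy}) and using Jensen's inequality gives $s\Gamma(\hat z,q)\le W_q(0)$ for all $q\in Z$. Thus $\dist(\hat z,\Omega)\to0$. Since $p=(s\hat z)'$, we have $z=a\hat z-(a-1)A_a\hat z$, so all cluster points of $z$ lie in the affine hull of $\Omega$. By Lemma \ref{lem:diff} and linearity, $\ip m{q_1-q_2}$, and hence $W_{q_1}-W_{q_2}$, converges for any two of them. The proof of Theorem \ref{the:con}(ii) now shows that $z$ has a limit $\bar z$. Then $\hat z\to\bar z$, so $\bar z\in\Omega$. If $a>1$, then $V_{\bar z}\to0$ as in part (iii), and Lemma \ref{lem:diff} transfers the rate to every $z^\star\in\Omega$.
$\hfill\square$

Finally, we show that the conditions on $r$, $\kappa$ and $h$ in Theorem \ref{the:con}(ii)--(iv) cannot be omitted.
\begin{theorem}\label{the:sharp}
Each of the following occurs for some instance satisfying Assumptions \ref{ass:convex}--\ref{ass:gen}, with $\nabla R$ and $\nabla h$ globally Lipschitz and $w(0)=\nabla h(z(0))$.
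\begin{enumerate}[(i)]
\item For $r=2$ and any $\kappa\ge0$: $h$ is quadratic, and $\liminf t^2\Gamma(z(t),z^\star)>0$.
\item For any $r>2$ and $\kappa=0$: $h$ is quadratic, and $\lim t^2\Gap(z(t))>0$.
\item For any $r\ge2$ and $\kappa=0$: $X=Y=\R^{11}$, $F=G=0$, and $z(t)$ does not converge.
\item For any $r>2$ and $\kappa=0$: $X=Y=\R^{11}$, $F$ and $G$ are strongly convex quadratics, and $\limsup t^2\Gamma(z(t),z^\star)>0$.
\end{enumerate}
\end{theorem}
\emph{Proof:}
In (i) and (ii), let $h=\frac12\|\cdot\|^2$ on $Z$. For (i), take $X=Y=[0,1]$, $F(x)=G(x)=x+x^2/2$, $H=0$ and $z(0)=(1,1)$. Then $sx(s)=\int_0^sp_x$ is positive and nondecreasing, and $\Gamma(z,0)\ge x$.

For (ii), take $L=xy$ on $\R^2\cong\mathbb C$ and $w(0)=1$. Then $p=e^{{\rm i}s}$, and $z=\frac a{{\rm i}s}(p-A_{a-1}p)$. By the Riemann--Lebesgue lemma, $A_{a-1}p\to0$. Hence $s\Gap(z)=s|z|\to a$.

The instances for (iii) and (iv) are constructed in the Appendix.
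$\hfill\square$

\section{DISTRIBUTED APPLICATIONS}

We return to the two network problems of \cite[Sec.~V]{li}. The distributed algorithms given there are instances of (\ref{alg}) with $\kappa=0$. The term $-\kappa\dot z$ uses only each agent's own state, so it requires no further communication. Below, $\bm L$, $\bm L_1$ and $\bm L_2$ are Kronecker products of Laplacians of connected undirected graphs with identity matrices.

\subsection{Constrained Distributed Optimization}

The agents minimize $f(\bm x)=\sum_if_i(x_i)$ over a product $X$ of local constraint sets, subject to $\bm L\bm x=0$. This is (\ref{form}) with the function $f(\bm x)+\ip{\bm y+\frac12\bm x}{\bm L\bm x}$ and an unconstrained multiplier $\bm y$.

\begin{corollary}\label{cor:opt}
Let Assumption \ref{ass:convex} hold for this problem, let $\nabla h^*=P_Z$, and let $r\ge2$ and $\kappa\ge0$. Then $(\bm x(t),\bm y(t))$ converges to a saddle point $(\bm x^\star,\bm y^\star)$, and
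\[
\|\bm L\bm x\|+|f(\bm x)-f(\bm x^\star)|=\mathcal O(1/t^2).
\]
The rate is $o(1/t^2)$ if $r>2$ and $\kappa>0$.
\end{corollary}
\emph{Proof:}
For $q=(\bm x^\star,\bar{\bm y})$, we have $\Gamma(z,q)=f(\bm x)-f(\bm x^\star)+\ip{\bar{\bm y}+\frac12\bm x}{\bm L\bm x}$. Sending $\bar{\bm y}$ to infinity in the direction of $\bm L\bm x$ gives $\|\bm L\bm x\|\le\Gap(z)$. For $\bar{\bm y}=\bm y^\star$, we have $0\le\Gamma(z,q)\le C\Gap(z)$. Since $\bm x$ is bounded, $|f(\bm x)-f(\bm x^\star)|\le C\Gap(z)$. Now apply Theorem \ref{the:con}.
$\hfill\square$

\subsection{Two-Network Bilinear Zero-Sum Games}

Two networks play a game with payoff $U(\bm x,\bm y)=\sum_if_i(x_i)+\bm x^{\rm T}B\bm y-\sum_jg_j(y_j)$, subject to local set constraints, $\bm L_1\bm x=0$ and $\bm L_2\bm y=0$. This is (\ref{form}) with the function
\[
U(\bm x,\bm y)+\ip{\bm\lambda+\tfrac12\bm x}{\bm L_1\bm x}-\ip{\bm\mu+\tfrac12\bm y}{\bm L_2\bm y},
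\]
which is minimized over $(\bm x,\bm\mu)$ and maximized over $(\bm y,\bm\lambda)$.

\begin{corollary}\label{cor:game}
Let Assumptions \ref{ass:convex} and \ref{ass:gen} hold for this problem, and let $r\ge2$ and $\kappa\ge0$. For every saddle point,
\[
\|\bm L_1\bm x\|+\|\bm L_2\bm y\|+|U(\bm x,\bm y^\star)-U(\bm x^\star,\bm y)|=\mathcal O(1/t^2).
\]
The rate is $o(1/t^2)$ if $r>2$ and $\kappa>0$.
\end{corollary}
\emph{Proof:}
For $q=(\bm x^\star,\bar{\bm\mu},\bm y^\star,\bar{\bm\lambda})$,
\[
\Gamma(z,q)=U(\bm x,\bm y^\star)-U(\bm x^\star,\bm y)+\ip{\bar{\bm\lambda}+\tfrac12\bm x}{\bm L_1\bm x}+\ip{\bar{\bm\mu}+\tfrac12\bm y}{\bm L_2\bm y}.
\]
As in Corollary \ref{cor:opt}, each of the three quantities is at most $C\Gap(z)$.
$\hfill\square$

\begin{remark}
For the same algorithms and residuals, \cite[Cor.~1 and 2]{li} give $\mathcal O(1/t)$ under strict convexity. Without set constraints, $\mathcal O(1/t^2)$ feasibility estimates go back to \cite{bot}.
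\end{remark}

\section{CONCLUSION}

We removed strict convexity and uniqueness from the analysis of primal-dual accelerated mirror descent, and estimated the full duality gap. With an arbitrarily small derivative feedback, the trajectory converges for general mirror maps, and the gap is $o(1/t^2)$ when $r>2$. Without it, both conclusions can fail. We do not know whether Assumption \ref{ass:eb} can be dropped from Theorem \ref{the:con}(iv). All rates refer to the time scale of (\ref{alg}), and discretization was not considered.

\appendix

\emph{Remaining Proof for Theorem \ref{the:exist}:}
In the variables $(z,m)$, system (\ref{sys}) is
\[
z'=\tfrac as\big[\nabla h^*(m-\kappa z)-z\big],\qquad m'=\Xi(z,m).
\]
After $\nabla R$ is replaced by $\nabla R\circ P_Z$, which changes no solution, $\Xi$ is locally Lipschitz. So only $s=0$ needs attention.

Let $z_1,z_2$ solve the first equation on $[\delta,T]$ for continuous inputs $m_1,m_2$. Since $\nabla h^*$ is monotone and $1/\mu$-Lipschitz, $\|z_1-z_2\|'\le\frac as(\mu^{-1}\|m_1-m_2\|-\|z_1-z_2\|)$ almost everywhere. Thus
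\begin{equation}\label{contr}
\|z_1(s)-z_2(s)\|\le\|z_1(\delta)-z_2(\delta)\|+\mu^{-1}\max_{[\delta,s]}\|m_1-m_2\| .
\end{equation}
Fix a continuous input $m$ with the prescribed value $m(0)$. Let $z^\delta$ equal $z(0)$ on $[0,\delta]$ and solve the first equation afterwards. The constant pair $(z(0),m(0))$ also solves that equation, so $\|z^\delta(s)-z(0)\|\le\mu^{-1}\max_{[0,s]}\|m-m(0)\|$. Together with (\ref{contr}), this shows that $z^\delta$ converges uniformly as $\delta\to0$. The limit $z[m]$ is a continuous solution starting at $z(0)$. By (\ref{contr}), it is unique, and it is $1/\mu$-Lipschitz in $m$ for the supremum norm. For small $T$, the map $m\mapsto m(0)+\int_0^s\Xi(z[m],m)$ is therefore a contraction of the set of inputs with $\max_{[0,T]}\|m-m(0)\|\le1$. Its fixed point is the unique local solution.
$\hfill\square$

\medskip
\emph{Proof of Theorem \ref{the:con}(iv):}
Let $z^\star=\lim z$, $\Gamma=\Gamma(z,z^\star)$ and $e=\nabla R(z)-\nabla R(z^\star)$. By Lemma \ref{lem:diff}, it suffices to prove $s\Gamma\to0$. Since $a>1$, we already know that $\Gamma=\mathcal O(1/s)$ and $\Gamma\in L^1$.

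\emph{Step 1: Preliminary estimates.}
Let $l\ge1$ be a Lipschitz constant of $\nabla R$ near $z^\star$, and let $s$ be large. From $0\le D_R(z-e/l,z^\star)\le D_R(z,z^\star)-\|e\|^2/(2l)$ we get $\|e\|^2\le2l\Gamma$. Next, the point $q=z+l^{-1}[P_Z(z-\nabla R(z)-Sz)-z]$ lies in $Z$ and tends to $z^\star$. It satisfies
\[
\Gamma(z,q)\ge\ip{\nabla R(z)+Sz}{z-q}-\tfrac l2\|z-q\|^2\ge\varrho(z)^2/(2l).
\]
Part (i) and Assumption \ref{ass:eb} now give
\begin{equation}\label{est}
\dist(z,K)=\mathcal O(s^{-1/2}),\qquad e\in L^2,\qquad e\to0,\qquad\|e'\|=\mathcal O(1/s)\ \text{a.e.}
\end{equation}

Let $c=\nabla R(z^\star)+Sz^\star$. We change coordinates, mapping primal points by $z\mapsto M^{1/2}(z-z^\star)$ and replacing $w$ by $M^{-1/2}(w-\nabla h(z^\star))$. The vectors $e,c,n$ are multiplied by $M^{-1/2}$, and $S$ becomes $M^{-1/2}SM^{-1/2}$, which is again skew-symmetric. We keep the same symbols. Then (\ref{est}) persists, $z\to0$, and
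\begin{equation}\label{normal}
w'=-e-c-Sp-n,\qquad p=P_Z(w),\qquad n=w-p,\qquad V_{z^\star}=\tfrac sa\Gamma+\tfrac12\|p\|^2+\ip np .
\end{equation}
The functions $\ip np$, $\ip cp$ and $\ip ez$ are nonnegative and integrable by Lemmas \ref{lem:energy} and \ref{lem:diff}. Indeed, the last one is $D_R(z,z^\star)+D_R(z^\star,z)$ in the old coordinates. Since $w$ is bounded and Lipschitz in $s$, so is $\ip np$, and therefore $\ip np\to0$.

The closed convex set $\mathcal C=\{g:\ip gq\le\ip cq\ \ \forall q\in Z\}$ contains $0$. A point $q\in Z$ is in $K$ if and only if $\ip{c+Sq}{\bar q-q}\ge0$ for all $\bar q\in Z$. Taking $\bar q=0$ forces $\ip cq=0$, so
\begin{equation}\label{K}
K=\{q\in Z:\ip cq=0,\ -Sq\in\mathcal C\}.
\end{equation}
In particular, $K$ is closed and convex.

\emph{Step 2: The subspace of persistent motion.}
Call a function $\varphi$ \emph{negligible} if $\frac1T\int_T^{2T}\|\varphi\|\to0$. Let $\nu_T$ be the distribution of $w(s)$ for $s$ uniform on $[T,2T]$. Let $\Lambda$ be the union of the supports of all weak limit points $\nu$ of $\nu_T$ as $T\to\infty$. By compactness, a continuous function of $w$ is negligible if and only if it vanishes on $\Lambda$. Regarding $p$ and $n$ as functions of $w$, define
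\[
E={\rm span}\{p(\omega):\omega\in\Lambda\},\qquad\hat E={\rm span}\{n(\omega)+c:\omega\in\Lambda\}.
\]
On $\Lambda$ we have $\ip np=0$, and hence $n+c\in\mathcal C$.

From $p=z+\frac saz'$ and $z\to0$, we get $\int_T^{2T}p=o(T)$. Integrating (\ref{normal}) then gives $\int_T^{2T}(n+c)=o(T)$. So $p$ and $n+c$ have mean zero under every $\nu$. The mean of a compactly supported probability measure lies in the relative interior of the convex hull of its support. Hence, for each $\omega\in\Lambda$, there is $\epsilon>0$ with $-\epsilon p(\omega)\in Z$ and $-\epsilon(n(\omega)+c)\in\mathcal C$. By convexity, $Z$ contains a neighborhood of $0$ in $E$, and $\mathcal C$ contains a neighborhood of $0$ in $\hat E$. Testing the definitions of $\mathcal C$ and $\mathcal N_Z(p)$ on these neighborhoods yields
\begin{equation}\label{faces}
c\perp E,\qquad\mathcal C\perp E,\qquad\|P_En\|\le C\ip np,\qquad\|P_{\hat E}q\|\le C\ip cq\quad\forall q\in Z .
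\end{equation}
In particular, $E\perp\hat E$.

We claim that $SE\subset E\oplus\hat E$. Let $g\perp E\oplus\hat E$. Then $\ip gp$, $\ip g{n+c}$ and their sum $\varphi=\ip g{w+c}$ are negligible. The derivative $\varphi'=-\ip g{e+(n+c)+Sp}$ is uniformly continuous. It is thus a uniform limit of difference quotients of $\varphi$, and is negligible as well. Consequently $\ip g{Sp}$ is negligible, so $g\perp SE$, as claimed.

Let $S_E$ be the restriction of $P_ES$ to $E$, a skew-symmetric operator. The claim and skew-symmetry give
\begin{equation}\label{split}
P_ES=S_EP_E+P_ESP_{\hat E}.
\end{equation}
By (\ref{faces}), $P_En$ and $P_{\hat E}p$ are integrable. Therefore $\xi=P_Ew$ satisfies
\begin{equation}\label{rot}
\xi'=-S_E\xi-P_Ee+\zeta,\qquad\zeta\in L^1 .
\end{equation}

\emph{Step 3: $S_E$ is invertible.}
Let $P_0$, $P_1$ and $P_2$ be the orthogonal projections onto $\ker S_E$, the range of $S_E$, and $E^\perp$. They sum to the identity, and $P_2p$ is negligible. Two facts follow from (\ref{K})--(\ref{split}).
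\begin{itemize}
\item Every small $g\in\ker S_E$ lies in $K$. Indeed, $g\in Z$ and $\ip cg=0$, while $-Sg$ is a small element of $\hat E$ and so lies in $\mathcal C$.
\item Every $q\in K$ has $P_1q=0$. Indeed, $P_ESq=0$ and $P_{\hat E}q=0$, so $S_EP_Eq=0$.
\end{itemize}
For large $s$, consider the locally Lipschitz test curve
\[
q(s)=P_0z+P_{2K}(P_2z)\in K+2K=3K .
\]
The second fact gives $\|P_1z\|\le\dist(z,K)$. The first gives $P_K(z)-P_0z\in2K$, so $\dist(P_2z,2K)\le2\dist(z,K)$. Hence $\|z-q\|\le3\dist(z,K)=\mathcal O(s^{-1/2})$.

Because $q/3\in K$, we have $\ip cq=0$, $\ip{Sp}q\le3\ip cp$ and $\ip nq\le3\ip np$. Using also that $P_{2K}$ is nonexpansive, we obtain almost everywhere
\begin{align*}
\ip{w'}q&\ge-\ip ez-C\|e\|s^{-1/2}-3\ip cp-3\ip np,\\
\ip w{q'}&\ge\frac as\|P_0p\|^2-\frac Cs\big(\|z\|+\|P_En\|+\|P_2p\|\big).
\end{align*}
Add these inequalities and integrate over $[T,2T]$. The left-hand side tends to $0$, since $\ip wq\to0$. So does the integral of every negative term, where for $\|e\|s^{-1/2}$ we use $e\in L^2$ and the Cauchy--Schwarz inequality. Thus $P_0p$ is negligible. By the definition of $E$, this means $P_0E=\{0\}$, that is, $\ker S_E=\{0\}$.

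\emph{Step 4: Removing the rotational energy.}
Put $\hat\xi=\xi+S_E^{-1}P_Ee$, with $\hat\xi=0$ if $E=\{0\}$. By (\ref{rot}), $\hat\xi'=-S_E\hat\xi+\zeta+S_E^{-1}P_Ee'$. Skew-symmetry and (\ref{est}) give $|(\|\hat\xi\|^2)'|\le C(\|\zeta\|+1/s)$. Since $V_{z^\star}$ converges, the function $J=V_{z^\star}-\frac12\|\hat\xi\|^2$ satisfies
\begin{equation}\label{slow}
\limsup_{T\to\infty}\ \max_{s\in[T,(1+\delta)T]}|J(s)-J(T)|\le C\delta,\qquad0<\delta<1 .
\end{equation}
On the other hand, $\hat\xi-P_Ep\to0$, so (\ref{normal}) gives
\[
J=\tfrac sa\Gamma+\tfrac12\|P_2p\|^2+o(1).
\]
As $\Gamma\in L^1$, $J$ is negligible. Its average over $[T,(1+\delta)T]$ therefore tends to $0$, and (\ref{slow}) yields $\limsup|J(T)|\le C\delta$ for every $\delta$. Hence $J\to0$, and $s\Gamma\to0$.
$\hfill\square$

\medskip
\emph{Proof of Theorem \ref{the:sharp}(iii) and (iv):}
We first prescribe a trajectory and then fit a generating function to it. This strategy is used, with a different interpolation method, in \cite{bolte}.

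Let $\eta>0$ be small and $N\ge1$ large, and put $\tau=s+N$. Set $\iota=0$ for (iii), $\iota=1$ for (iv), and $\epsilon=\iota/N$. Constants below do not depend on $\eta$ or $N$. Identify $\R^{11}$ with $\R\times\mathbb C^5$, with coordinates indexed by $0,\dots,5$. Let $\omega_1=1$ and $\omega_j=2^{(j-2)/4}$ for $2\le j\le5$. Take $\phi=\psi$ and
\[
Hx=(0,{\rm i}\omega_1x_1,\dots,{\rm i}\omega_5x_5),\qquad F(x)=G(x)=\frac\iota2x_0^2+\frac\epsilon2\sum_{j\ge1}|x_j|^2 .
\]
The origin is a saddle point. Since $H^{\rm T}=-H$, the equations of the two players coincide when $x=y$ and $u=v$. In the rest of the proof, $z$ and $w$ denote these common values in $\R^{11}$. It suffices to find $\psi$ and curves $z,w,p$ with $p=\nabla\psi^*(w)$, $z(0)=p(0)$ and
\begin{equation}\label{target}
sz'=a(p-z),\qquad w_0'=-\iota z_0,\qquad w_j'=-\epsilon z_j-{\rm i}\omega_jp_j\quad(j\ge1).
\end{equation}

\emph{Step 1: The coordinate $0$.}
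For (iii), let $w_0=0$ and $z_0=\eta^2\sin\log\tau$, which does not converge. For (iv), fix a nonzero $\chi\in C_c^\infty(-1,1)$, put $s_k=4^kN$, and let
\[
w_0=\eta^2\sum_{k\ge1}\chi\Big(\frac{s-s_k}{\sqrt{s_k}}\Big),\qquad z_0=-w_0'.
\]
The summands have disjoint supports in $[s_k/2,3s_k/2]$, and $\limsup sz_0^2>0$. Since $L(z,0)-L(0,z)\ge z_0^2$, this is the behavior claimed in (iv). In both cases, define
\[
p_0=z_0+\frac saz_0',\qquad b=\int_0^sp_0w_0'=-\iota\Big[\frac s{2a}z_0^2+\Big(1-\frac1{2a}\Big)\int_0^sz_0^2\Big].
\]
The functions $w_0$, $p_0$ and $b$ are bounded by $C\eta^2$, where we use $\sum_ks_k^{-1/2}\le1$. Their first two derivatives are bounded by $C\eta^2\tau^{-1/2}$.

\emph{Step 2: The rotating coordinates.}
Let $\Psi_0(w)=\frac12\|w\|^2+\frac\eta2w_0(|w_1|^2-1)$. For $j\ge1$, put $w_j=\rho_je^{-{\rm i}\vartheta_j}$, where $\vartheta_1=\int_0^s(1+\eta w_0)$ and $\vartheta_j=\omega_js$ for $j\ge2$. Choose
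\[
\rho_1^2=1+2(p_0-w_0)/\eta,\qquad\rho_3=1+\tau^{-1/3},\qquad\rho_4=\rho_5=1,
\]
and determine $\rho_2>0$ from $\Psi_0(w)=\frac52+b$. Then $\rho_j^2=1+\mathcal O(\eta+N^{-1/3})$ for every $j$. For small $\eta$ and large $N$, we therefore have $\rho_j\in[\frac12,2]$ and $|\rho_j'|+|\rho_j''|\le C\tau^{-1/2}$. In particular, $w$, $w'$ and $w''$ are bounded.

With $\beta_j=a(1-{\rm i}\epsilon/\omega_j)$, define
\[
z_j=\frac{{\rm i}a}{\omega_j}\int_0^1\lambda^{\beta_j-1}w_j'(\lambda s)\,{\rm d}\lambda,\qquad p_j=\frac{\rm i}{\omega_j}(w_j'+\epsilon z_j).
\]
Then $sz_j'+\beta_jz_j={\rm i}aw_j'/\omega_j$, which gives (\ref{target}) and $z(0)=p(0)$. Both $z_j$ and $z_j'$ are bounded. In (iv) we have $a>1$, and an integration by parts gives $|z_j|\le C/(1+s)$. In both cases, $\epsilon|z_j|\le C/\tau$.

Consider the mismatch $g=p-\nabla\Psi_0(w)$. The choices of $\rho_1$ and $\vartheta_j$ give $g_0=0$ and $g_j=\frac{\rm i}{\omega_j}(\rho_j'e^{-{\rm i}\vartheta_j}+\epsilon z_j)$. With $\sigma=\sum_{j\ge1}|z_j|^2$, (\ref{target}) yields
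\[
\ip g{w'}=\ip p{w'}-b'=-\epsilon\Big(\sigma+\frac s{2a}\sigma'\Big).
\]
Put $\gamma=0$ in (iii), and $\gamma=-\frac{\epsilon s}{2a}\sigma+\epsilon(1-\frac1{2a})\int_s^\infty\sigma$ in (iv). Then
\begin{equation}\label{jets}
\gamma'=\ip g{w'},\qquad|\gamma|\le C\tau^{-1},\qquad\|g\|\le C\tau^{-1/2},\qquad\|g'\|\le CN^{-1/2}.
\end{equation}

\emph{Step 3: The curve $w$ stays away from its past.}
Let $s<\bar s$, $\tau=s+N$ and $\Delta=\|w(\bar s)-w(s)\|$. We claim that, for an absolute constant $c_1>0$,
\begin{equation}\label{sep}
\Delta\ge c_1(\bar s-s)\ \text{ if }\bar s-s\le\pi,\qquad\Delta\ge c_1\tau^{-1/3}\ \text{ if }\bar s-s>\pi .
\end{equation}
Put $\lambda=(\bar s-s)/(2\pi)$. As $\rho_j\ge\frac12$, we have $\Delta\ge\frac12|e^{2\pi{\rm i}\omega_j\lambda}-1|\ge2\dist(\omega_j\lambda,\mathbb Z)$ for $2\le j\le5$. The case $j=2$ proves the first inequality. If $\pi<\bar s-s\le\tau$, let $k\in[1,\tau]$ be an integer nearest to $\lambda$. Then
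\[
\dist(\omega_jk,\mathbb Z)\le\dist(\omega_j\lambda,\mathbb Z)+2\dist(\lambda,\mathbb Z)\le\tfrac32\Delta,\qquad j=3,4,5,
\]
and Lemma \ref{lem:tools}(iii) applies. If $\bar s-s>\tau$, then $\Delta\ge\rho_3(s)-\rho_3(\bar s)\ge(1-2^{-1/3})\tau^{-1/3}$. This proves (\ref{sep}).

\emph{Step 4: The generating function.}
By (\ref{sep}), $w$ is injective, so $\gamma$ and $g$ are functions on its image $B$. We check (\ref{whit}) with $\delta=CN^{-1/6}$.

If $\bar s-s\le\pi$, then $\|g(\bar s)-g(s)\|\le CN^{-1/2}\Delta$ by (\ref{jets}) and (\ref{sep}). The remainder in (\ref{whit}) is $|\int_s^{\bar s}\ip{g-g(s)}{w'}|\le CN^{-1/2}\Delta^2$, and likewise with the two points exchanged. If $\bar s-s>\pi$, then at both times
\[
\|g\|\le C\tau^{-1/2}\le CN^{-1/6}\Delta,\qquad|\gamma|\le C\tau^{-1}\le CN^{-1/3}\Delta^2,
\]
and (\ref{whit}) follows from the triangle inequality.

The polynomial $\Psi_0-\frac12\|\cdot\|^2$ has a Hessian of norm at most $C\eta$ on a ball containing $B$. Adding its values and gradients to $(\gamma,g)$ gives data whose gradient part is $p-w$, and which satisfy (\ref{whit}) with $\delta=C(\eta+N^{-1/6})$. For small $\eta$ and large $N$, Lemma \ref{lem:tools}(ii) provides a function $\Theta$ on $\R^{11}$ with a $\frac12$-Lipschitz gradient and $\nabla\Theta(w(s))=p(s)-w(s)$.

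The function $\Psi=\frac12\|\cdot\|^2+\Theta$ is strongly convex with a Lipschitz gradient, and so is $\psi:=\Psi^*$. Since $\nabla\psi^*(w(s))=p(s)$ for all $s\ge0$, the prescribed curves form the solution of (\ref{alg}), with $w(0)=\nabla\psi(z(0))$.
$\hfill\square$

\end{document}
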